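# Nonparametric Frontier Estimation with an Unknown Number of Outliers: A Self-calibrating Quantile Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Envelopment estimators of a production frontier (FDH, DEA) can be ruined by one outlier. The order-α frontiers of Aragon, Daouia and Thomas-Agnan resist outliers, but to estimate the full frontier their order must be matched to the number of outliers, which is unknown. We give one data-driven rule which removes this difficulty for every envelopment estimator having a nondegenerate limit law under i.i.d. sampling. On clean data the rule returns the original estimator with probability tending to one. If the clean rate is $n^{-\gamma}$ and an adversary replaces $k\le n/a_n$ observations, its error is at most of order $((k+a_n)/n)^{\gamma}$, where $a_n\to\infty$ as slowly as we please. Neither $k$ nor $\gamma$ is used. For estimators defined by a linear program of fixed dimension, which include the FDH and DEA scores with several outputs, the order $((k+1)/n)^\gamma$ is a local minimax lower bound. For consistent estimators of this kind we also determine exactly which models, among those closed under truncation, allow adaptation to $k$. Convex technologies with a density comparable to a power of a concave function form such a model. This yields a robust DEA with finite-sample guarantees and no smoothness assumption.

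*Key words*: conditional quantile, frontier, data envelopment analysis, adversarial outliers, adaptation.

## 1 Introduction

Efficiency analysis compares each firm with the boundary of the set of attainable production plans. Let $Z=(X,Y)$ collect $p$ inputs and $q$ outputs. Let $P$ be its law, with compact support $\Psi$, and let $Z_1,\dots,Z_n$ be an i.i.d. sample. For $q=1$, the production function $\varphi(x)$ is the upper endpoint of the law of $Y$ given $X\le x$. The free disposal hull (FDH) estimates it by the largest output among the $N_x$ firms with $X_i\le x$. Data envelopment analysis (DEA) uses the convex hull of the FDH.

Under regularity conditions, these estimators have nondegenerate limit laws at a rate $n^{-\gamma}$. The exponent is $1/(p+q)$ for FDH (Park, Simar and Weiner, 2000), $2/(p+q+1)$ for DEA (Kneip, Simar and Wilson, 2008) and $2/(p+q)$ for the conical hull (Park, Jeong and Simar, 2010). A single wrong observation can move any of them arbitrarily far.

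Partial frontiers were introduced as a remedy. Cazals, Florens and Simar (2002) use the expected best performance among $m$ firms. Aragon, Daouia and Thomas-Agnan (2005) use the $\alpha$-quantile $q_\alpha(x)$ of $Y$ given $X\le x$ and its empirical version $\hat q_{\alpha,n}(x)$. Their aim is a resistant estimator of the full frontier with the asymptotic behavior of FDH. Their Theorem 4.3 obtains this behavior when $n^{(p+2)/(p+1)}(1-\alpha(n))\to0$. But then $N_x(1-\alpha(n))<1$ for large $n$, so the estimator is FDH itself. If instead a fixed positive number of observations is trimmed, the limit law changes (Daouia, Florens and Simar, 2010). The order must therefore come from the data.

Much has been learned since. Daouia and Ruiz-Gazen (2006) and Daouia and Gijbels (2011) establish robustness properties of partial frontiers, and Daouia and Simar (2007) treat several outputs. Daouia, Florens and Simar (2010, 2012) and Liu, Yang and Zhang (2022) reach the full frontier from partial frontiers under extreme value conditions on a clean sample. Simar (2003) gives diagnostics for outliers; see Daouia and Laurent (2026) for a recent account. We know of no rule in this literature that is proved to attain the best rate for the full frontier when the number of outliers is unknown.

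General methods do not settle the question. One can adapt to unknown contamination when the error is a known function of it (Lepski, 1990; Jain, Orlitsky and Ravindrakumar, 2022). Vishwanath et al. (2022) do so for supports, using medians over blocks. Here that function depends on the unknown curvature of the frontier and the unknown behavior of the density near it. In pointwise density estimation, the analogous joint adaptation is impossible (Liu and Gao, 2019). Buchet et al. (2017) denoise point clouds without parameters, under a uniformity condition on the sampling.

We show that joint adaptation is possible for envelopment estimators, and we determine when. There are three main results.

1. Every envelopment estimator with a nondegenerate limit law has a robust version with the same limit law. Under $k$ adversarial outliers, this version is as accurate as the original on a clean sample of size proportional to $n/(k+a_n)$, for all $k\le n/a_n$ (Theorem 4.1).
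2. For linear programs of fixed dimension, a reduction of the sample size to order $n/(k+1)$ is unavoidable at every law, in a two-point minimax sense (Theorem 4.2).
3. For such programs, on a model that is closed under truncation and on which they are consistent, adaptation to $k$ is possible if and only if a scaling condition holds. Whenever some estimator adapts, ours does too, with the same leading constant and a loss of order $d^2$ in sample size, where $d$ is the dimension of the program (Theorem 4.3).

The rule takes medians of the estimator over subsamples, extrapolates from each pair of subsample sizes in a given ratio, and keeps the lowest extrapolation. Its ingredients have precedents. Quantiles over blocks of varying size are used for the mean by Devroye et al. (2016). Several subsample sizes are used to handle an unknown rate by Bertail, Politis and Romano (1999). Extrapolation by a spacing goes back to Robson and Whitlock (1964).

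Section 2 extends the quantile frontier to any envelopment estimator. Section 3 defines the rule and gives finite-sample bounds. Section 4 contains the three results above. Section 5 applies them to FDH and DEA, and Section 6 concludes. Proofs are in the Appendix.

## 2 A Quantile Frontier for Any Envelopment Estimator

Let $\theta$ be a real target, such as $\varphi(x)$ or an output efficiency score. An *envelopment estimator* is a symmetric measurable statistic $\hat\theta$, defined on nonempty finite samples and with values in $(-\infty,\infty]$, such that

- (E1) $\hat\theta(S)\le\hat\theta(S')$ whenever $S$ is a subsample of $S'$;
- (E2) $\hat\theta_m:=\hat\theta(Z_1,\dots,Z_m)\le\theta$ almost surely, for every $m$.

Its median error on a clean sample of size $m$ is
$$\delta(m)=\min\{t:\ \Pr(\theta-\hat\theta_m>t)\le 1/2\}.$$
This is finite, nonnegative and nonincreasing. For real $s>0$ we put $\delta(s)=\delta(\lceil s\rceil)$.

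The observed data $\tilde Z_1,\dots,\tilde Z_n$ may differ from the clean sample. We define the *median frontier of order $m$* by
$$\mu(m)=\text{lower median of }\{\hat\theta(\tilde Z_I):\ I\subset\{1,\dots,n\},\ |I|=m\}.$$
Random subsamples of different sizes can be nested, so $\mu$ is nondecreasing by (E1). Also, $\mu(n)$ is the original estimator.

For FDH this is the quantile frontier. Let $r$ be the largest integer with $\binom{n-r+1}{m}\ge\frac12\binom nm$. If $r\le N_x$, then $\mu(m)$ is the $r$-th largest output among the firms with $X_i\le x$, that is,
$$\mu(m)=\hat q_{\alpha,n}(x),\qquad \alpha=1-(r-1)/N_x. \tag{1}$$
The link between quantile frontiers and medians of maxima is due to Daouia and Gijbels (2011).

Our only further assumption is that the median error falls by a fixed factor when the sample size is multiplied by a fixed factor. For a power of two $K\ge2$ and a real $L\ge1$, it reads
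$$D(K,L):\qquad \delta(m)\ge(1+1/L)\,\delta(Km)\quad\text{for } m=1,2,4,8,\dots$$
No particular rate is required.

**Proposition 2.1.** *Assume that $(\theta-\hat\theta_m)/c_m$ converges in law to a nondegenerate limit for some $c_m>0$. Then $D(K,1)$ holds for some $K$. If $c_m=m^{-\gamma}$, then $\delta(m)\asymp m^{-\gamma}$.*

The optimality results concern *linear envelopment problems of dimension $d$*. Such a problem is given by a polyhedron $V$ of dimension at most $d$, a linear function $c$, and sets $T_v=\{z: g(v,z)\ge0\}$, where $g$ is affine in $v$ and measurable in $z$. The estimator and its target are
$$\hat\theta(S)=\min\{c(v): v\in V,\ S\subset T_v\},\qquad \theta(P)=\inf\{c(v): v\in V,\ P(T_v)=1\}.$$
We assume that $\hat\theta(S)>-\infty$ for nonempty $S$ and that $\theta(P)<\infty$. Then (E1) and (E2) hold.

The FDH estimator corresponds to $d=1$, $c(v)=v$ and $T_v=\{(x',y'): y'1(x'\le x)\le v\}$. With several outputs, $y'$ is replaced by $\min_j y'_j/y_j$. By duality, the DEA output score of $(x,y)$ corresponds to $d=p+q$ and $v=(s,w,w')$, with
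$$w,w'\ge0,\quad w'\cdot y=1,\quad c(v)=s+w\cdot x\ge0,\quad T_v=\{(x',y'):w'\cdot y'\le s+w\cdot x'\}.$$
Setting $s=0$ gives the conical hull.

For $u\ge0$, define
$$\omega(u)=\theta(P)-\inf\{c(v): v\in V,\ P(T_v^c)\le u\}\in[0,\infty].$$
The infimum is a generalized quantile in the sense of Einmahl and Mason (1992). For FDH and $u<F_X(x)=\Pr(X\le x)$, it equals $q_\alpha(x)$ with $\alpha=1-u/F_X(x)$. For DEA it is a contour of halfspace depth, with halfspaces restricted to nonnegative prices. This is a depth-based frontier of the kind suggested at the end of Aragon et al. (2005).

The next proposition links orders $m$ and quantile levels, for every law and every sample size.

**Proposition 2.2.** *In a linear envelopment problem of dimension $d$, for every integer $m\ge1$,*
$$\omega\big(1/(3m)\big)\le\delta(m)\le\omega(2d/m).$$

The upper bound rests on the sampling argument of Clarkson (1995) and Calafiore and Campi (2005). Bárány and Larman (1988) obtained an analogous relation for the volume of a random polytope.

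## 3 Nonparametric Estimation

We call the observed sample a *$(k,\sigma)$-corruption* if there is a set $B$ of at most $k$ indices such that
$$|\hat\theta(\tilde Z_I)-\hat\theta(Z_I)|\le\sigma\quad\text{for every nonempty } I \text{ disjoint from } B.$$
Replacing $k$ observations arbitrarily, after inspecting the whole sample, gives a $(k,0)$-corruption. For the FDH and DEA estimators of $\varphi(x)$, also changing all the other outputs by at most $\sigma$ gives a $(k,\sigma)$-corruption.

Fix $K$, $L$ and an integer $a\ge1$. Let $\mathcal M$ be the set of powers of two between $64K$ and $n/a$. Our estimator is
$$\tilde\theta=\min\Big\{\mu(n),\ \min_{m\in\mathcal M}U(m)\Big\},\qquad U(m)=\mu(m)+L\Big[\mu(m)-\mu\Big(\frac m{16K}\Big)\Big]. \tag{2}$$
We set $U(m)=\infty$ if $\mu(m)=\infty$, and $\min\emptyset=\infty$.

The reason for taking a minimum is as follows. When $m$ is small compared with $n/k$, most subsamples are clean, and $D(K,L)$ makes $U(m)$ an upper bound for $\theta$. The bound is tight for the largest such $m$. Beyond that order the outliers may control $U(m)$, but monotonicity prevents them from pushing it below the last reliable median. So we never have to find out where the reliable orders end.

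**Theorem 3.1.** *Let $\hat\theta$ be an envelopment estimator satisfying $D(K,L)$, and let $t\ge a$ be an integer. There is an event $E_t$, determined by the clean sample and of probability at least $1-4\exp(-t/32)$, on which the following holds for every $(k,\sigma)$-corruption with $M:=\max(8k,t)\le n/(64K)$.*

1. *We have*
$$|\tilde\theta-\theta|\le L\,\delta\Big(\frac n{128KM}\Big)+(2L+1)\sigma. \tag{3}$$
2. *If $m^*$ is the largest power of two not exceeding $n/M$, then*
$$\mu(m^*)-\sigma\le\theta\le U(m^*)+(2L+1)\sigma.$$
*For $\sigma=0$, the length of this interval is at most the right side of (3).*

*Moreover, on uncorrupted data, $\tilde\theta=\hat\theta_n$ with probability at least $1-4\exp(-a/32)$.*

The bound (3) holds for all pairs $(k,\sigma)$ at once. The estimator therefore benefits from the best division of the errors into outliers and noise. Part 2 is a finite-sample confidence interval for a user who supplies bounds on $k$ and $\sigma$.

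When $\sigma=0$, the theorem remains true if $\tilde\theta$ is rounded down to the nearest of $\mu(1),\dots,\mu(n)$. In view of (1), this gives for FDH a quantile frontier $\hat q_{\hat\alpha,n}(x)$ with a data-driven order.

The medians can be computed by Monte Carlo. Draw $N$ random permutations of the observed data, evaluate $\hat\theta$ on the first $m$ elements of each, and take the lower median. The result is nondecreasing in $m$. By Hoeffding's inequality, except with probability $2\exp(-N/62)$ for each $m$, at least 41% of all subsample values lie weakly on each side of it. The proofs use nothing more. Hence (2) needs at most $N\log_2 n+1$ evaluations of $\hat\theta$.

## 4 Asymptotic Properties and Optimality

We first remove the need to know $K$. Take $L=1$, and let $b$ be a power of two. Let $\hat J\ge2$ be the smallest power of two $J$ such that
$$2\mu(m)-\mu(m/J)\ge\mu(b)\quad\text{for all powers of two } m \text{ with } 4J\le m\le b. \tag{4}$$
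It exists, since (4) is vacuous for $J>b/4$. Let $\check\theta$ be the estimator (2) with $K=16\hat J$ and $L=1$.

**Theorem 4.1.** *Let $\hat\theta$ be an envelopment estimator that has a nondegenerate limit law as in Proposition 2.1 or, more generally, satisfies $D(K_0,1)$ for some unknown $K_0$. Take $a=a_n=o(n)$ and $b=b_n\to\infty$ with $b_n=o(n)$.*

1. *There is a constant $C$, depending only on $P$ and $\hat\theta$, with the following property. For integers $t_n\ge a_n$ with $t_n=o(n)$, with probability at least $1-4\exp(-t_n/32)-o(1)$,*
$$|\check\theta-\theta|\le\delta\Big(\frac n{C(k+t_n)}\Big)+3\sigma$$
*for every $(k,\sigma)$-corruption with $k\le n/(8b_n)$ and $\sigma\le\delta(b_n)/2$. In particular, if the clean rate is $n^{-\gamma}$, then in this range*
$$\check\theta-\theta=O_P\Big(\Big(\frac{k+a_n}n\Big)^\gamma+\sigma\Big).$$
2. *If $a_n\to\infty$ and the data are uncorrupted, then $\Pr(\check\theta=\hat\theta_n)\to1$. Thus $\check\theta$ has the same limit law as $\hat\theta_n$.*

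The sequences $a_n$ and $b_n$ need not depend on the law, the dimension or the estimator. Taking for $b_n$ the largest power of two not exceeding $a_n/8$ gives the statement in the abstract. Taking $a_n=1$ gives up part 2, and yields the rate $((k+1)/n)^\gamma$ for bounded $k$ as well.

The restriction on $k$ cannot be weakened to $k=o(n)$. For FDH, let $P^+$ be $P$ with all outputs raised by one. If $P$ gives a Weibull limit, so does $(1-\varepsilon)P+\varepsilon P^+$ for every fixed $\varepsilon>0$. An estimator that is consistent under all these laws still converges to $\varphi(x)+1$ when $\varepsilon_n\to0$ slowly enough. It is then inconsistent under $P$ with $o(n)$ outliers.

We turn to optimality. In a linear envelopment problem, a *truncation* of $P$ is a law $P(\cdot\mid T_v)$ with $P(T_v)\ge1/2$. It describes the same population under a smaller technology.

**Theorem 4.2.** *Consider a linear envelopment problem of dimension $d$, any law $P$ with $\theta(P)<\infty$, and $0\le k<n$. For every $r<\omega((k+1)/(2n))$, and in particular for every $r<\delta(4dn/(k+1))$, there is a truncation $Q$ of $P$ with the following property. Every estimator has error at least $r/2$ with probability at least $1/4$, either on a clean sample from $Q$ or on a sample from $P$ with at most $k$ observations replaced.*

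The estimator here may know $P$, $Q$ and $k$. When the clean rate is $n^{-\gamma}$, the lower bound has order $((k+1)/n)^\gamma$. The proof is the usual two-point argument of robust statistics (see, e.g., Chen, Gao and Ren, 2018), combined with Proposition 2.2.

It remains to ask whether the scaling condition is needed. Let $\mathcal P$ be a set of laws, and let $C,L\ge1$. We say that a sequence of estimators $\theta^*_n$ is *$(C,L)$-adaptive on $\mathcal P$* if
$$\Pr\Big(|\theta_n^*-\theta(P)|\le L\,\delta_P\Big(\frac n{C(k+1)}\Big)\Big)\ge\frac23$$
for every $P\in\mathcal P$, all $n$ and $k\ge0$ with $C(k+1)\le n$, and every way, possibly random, of replacing at most $k$ observations.

**Theorem 4.3.** *Consider a linear envelopment problem of dimension $d$. Assume that $\mathcal P$ contains all truncations of its members and that $\hat\theta$ is consistent under each $P\in\mathcal P$.*

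1. *If $D(K,L)$ holds throughout $\mathcal P$, then (2) with $a=1$ is $(10240K,L)$-adaptive on $\mathcal P$.*
2. *If some estimator is $(C,L)$-adaptive on $\mathcal P$, then $D(K,L)$ holds throughout $\mathcal P$ for every power of two $K\ge30d^2C$.*

*Consequently, an adaptive estimator exists if and only if some condition $D(K,L)$ holds throughout $\mathcal P$. If any estimator is $(C,L)$-adaptive, then (2), with a suitable $K$, is $(10^6d^2C,L)$-adaptive.*

## 5 Illustrations

### 5.1 The order of the quantile frontier

Under the assumptions of Theorem 4.3 of Aragon et al. (2005), FDH has a Weibull limit with $\gamma=1/(p+1)$. Take $a_n\asymp b_n\asymp\log n$. Then $\check\theta$ has the same Weibull limit on clean data, and it remains consistent under $n/(8b_n)$ arbitrary outliers. This is the combination of properties that their paper sought.

In their first example, $Y=X^{1/2}\exp(-W)$, with $X$ uniform on $(0,1)$ and $W$ an independent exponential variable with mean $1/3$. For $0<x\le1$ and $0\le y\le\sqrt x$, integration gives
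$$\Pr(X\le x,\ Y>y)=(\sqrt x-y)^2(1+2y/\sqrt x),$$
so $\gamma=1/2$.

Now add to every output an independent Cauchy error of scale $s=n^{-\kappa}$, with $0<\kappa<1$. The FDH estimator diverges. On the other hand, only $O_P(ns^{2/3})$ errors exceed $\sigma=s^{1/3}$ in absolute value. Theorem 4.1 therefore gives $\check\theta-\sqrt x=O_P(s^{1/3})$, although the rule is not told that noise is present.

### 5.2 DEA without smoothness

For convex technologies the scaling condition follows from the geometry. Write production plans as $z=(-x,y)\in\mathbb R^d$, with $d=p+q$, and let $\mathbf 1=(1,\dots,1)$. The directional distance from a plan $z_0$ to the frontier is
$$\theta=\max_{z\in\Psi}\ \min_j\,(z-z_0)_j. \tag{5}$$
Its DEA estimator replaces $\Psi$ by the convex hull of the sample.

For convex $\Psi$, the minimax theorem shows that this is a linear envelopment problem of dimension $d$. Here $v=(w,s)$ with $w\ge0$ and $w\cdot\mathbf 1=1$, while $c(v)=s$ and $T_v=\{z: w\cdot(z-z_0)\le s\}$. Errors of size at most $\sigma$ in all inputs and outputs change the estimator by at most $\sigma$.

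For $R\ge1$ and $L\ge d$, let $\mathcal C(R,L)$ be the set of laws with compact convex support $\Psi$ and a density $f$ such that
$$c_0h^\beta\le f\le Rc_0h^\beta\quad\text{on }\Psi,$$
for some $c_0>0$, some concave $h\ge0$ and some $\beta\in[0,L-d]$. This covers densities bounded above and away from zero, and densities that vanish like a power of the distance to the boundary.

**Theorem 5.1.** *Let $K$ be the smallest power of two with $K\ge18dR$.*

1. *The class $\mathcal C(R,L)$ is closed under truncation, and $D(K,L)$ holds for each of its laws and each $z_0$. In particular, with the probability and under the restriction on $M$ stated in Theorem 3.1,*
$$|\tilde\theta-\theta|\le L\,\omega\big(10^4d^2RM/n\big)+(2L+1)\sigma.$$
2. *Suppose that $\beta=0$, and let $z^*$ attain the maximum in (5). As $u\to0$, we always have $\omega(u)=O(u^{1/d})$. If a closed ball contained in $\Psi$ passes through $z^*$, then $\omega(u)=O(u^{2/(d+1)})$. If the boundary of $\Psi$ is flat near $z^*$, then $\omega(u)=O(u)$.*

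Thus, for $\beta=0$, $\sigma=0$, fixed $a$ and $\varepsilon=(k+1)/n$, one estimator has error $O_P(\varepsilon^{1/d})$ at a corner, $O_P(\varepsilon^{2/(d+1)})$ at a smooth point and $O_P(\varepsilon)$ on a facet. It tolerates a fraction of outliers of order $1/(dR)$. Its Monte Carlo version only requires solving DEA programs on subsamples. Since the class is closed under truncation, the lower bound of Theorem 4.2 holds within it, at each of its laws.

## 6 Conclusions

Partial frontiers are usually presented as a compromise between resistance to outliers and accuracy for the full frontier. For envelopment estimators with a nondegenerate limit law, no asymptotic compromise is needed on clean data. Under contamination, and for linear programs of fixed dimension, $k$ outliers divide the effective sample size by a quantity of order $k+1$. This rate can be attained without knowing $k$, and on models closed under truncation the scaling condition is exactly what makes that possible.

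The results have limits. The numerical constants are conservative, and we have not studied the rule by simulation. Theorem 4.1 holds for each fixed law, whereas the uniform bounds require $K$ and $L$. The estimator is defined point by point and need not be monotone in $x$. Finally, optimality is proved only for programs of fixed dimension, and we make no such claim for global targets such as the volume of $\Psi$.

## APPENDIX: PROOFS

Write $\xi_m=\theta-\hat\theta_m\ge0$. By the definition of $\delta$,
$$\Pr(\xi_m>\delta(m))\le\tfrac12\le\Pr(\xi_m\ge\delta(m)). \tag{6}$$
Split a sample of size $jm$ into $j$ independent blocks. By (E1), its error is at most the error of each block. Hence, as in Bollobás and Thomason (1987), for every $s$,
$$\Pr(\xi_{jm}>s)\le\Pr(\xi_m>s)^j,\qquad \Pr(\xi_{jm}\ge s)\le\Pr(\xi_m\ge s)^j. \tag{7}$$

**Proof of Proposition 2.1.** The limit law is carried by $[0,\infty)$ and has at least two support points. Choose continuity points $s_1<s_2$ strictly between two of them. There is $\eta\in(0,1)$ such that, for all large $m$,
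$$\Pr(\xi_m>s_1c_m)\le1-\eta,\qquad \Pr(\xi_m>s_2c_m)\ge\eta.$$
Choose a power of two $j$ with $(1-\eta)^j\le1/2$ and $\eta^{1/j}>1/2$. By (7), for all large $m$ we have $\Pr(\xi_{jm}>s_1c_m)\le1/2$ and $\Pr(\xi_m>s_2c_{jm})>1/2$. Therefore
$$\delta(jm)\le s_1c_m,\qquad \delta(m)\ge s_2c_{jm}. \tag{8}$$
With the monotonicity of $\delta$, this proves the second assertion.

It also follows from (8) that $\delta(j^2m)\le(s_1/s_2)\delta(m)$ for all $m\ge m_0$, where $m_0$ may be taken to be a power of two. Choose $i$ with $(s_1/s_2)^i\le1/2$, and put $K=j^{2i}m_0$. Then $\delta(Km)\le\delta(m_0m)/2\le\delta(m)/2$ for every $m$. ∎

**Proof of Proposition 2.2.** Suppose that $P(T_v^c)\le1/(3m)$. With probability at least $2/3$, a sample of size $m$ lies in $T_v$, and then $\xi_m\ge\theta-c(v)$. By (6), $\delta(m)\ge\theta-c(v)$. Taking the supremum over $v$ gives the lower bound.

For the upper bound, let $\hat v(S)$ be the optimal solution of smallest Euclidean norm. It exists and is unique whenever the program is feasible, which holds almost surely for clean samples. Let $S=(Z_1,\dots,Z_{m+1})$ and $v^*=\hat v(S)$. Consider the convex sets
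$$V_0=\{v\in V:\ c(v)<c(v^*),\ \text{ or } c(v)=c(v^*)\text{ and }|v|<|v^*|\}$$
and $V_i=\{v\in V:Z_i\in T_v\}$, $1\le i\le m+1$.

Their intersection is empty, while $V_1,\dots,V_{m+1}$ all contain $v^*$. By Helly's theorem, there is a set $H$ of at most $d$ indices with $V_0\cap\bigcap_{i\in H}V_i=\emptyset$. Deleting an observation whose index is not in $H$ therefore leaves the solution unchanged. Hence at most $d$ indices $i$ satisfy $Z_i\notin T_{\hat v(S\setminus Z_i)}$.

By exchangeability, $G=P\big(T^c_{\hat v(Z_1,\dots,Z_m)}\big)$ has mean at most $d/(m+1)$. Markov's inequality gives $\Pr(G>2d/m)<1/2$. By (6), some sample satisfies both $G\le2d/m$ and $\xi_m\ge\delta(m)$. Its solution $\hat v$ shows that $\omega(2d/m)\ge\delta(m)$. ∎

By monotonicity, $\delta(s)\le\omega(2d/s)$ also holds for all real $s>0$. The following lemma is used for Theorems 3.1 and 4.1.

**Lemma A.1.** *Assume (E1) and (E2). For every integer $t\ge1$ there is an event $E_t$, determined by the clean sample and of probability at least $1-4\exp(-t/32)$, on which $\hat\theta_n\le\theta$ and*
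$$\theta-\delta(m/4)-\sigma\le\mu(m)\le\theta-\delta(4m)+\sigma \tag{9}$$
*for every $(k,\sigma)$-corruption and every power of two $m$ with $4\le m\le n/\max(8k,t)$.*

*Proof.* Among the clean subsamples of size $m$, let $A_m$ be the fraction with error greater than $\delta(m/4)$, and $A'_m$ the fraction with error less than $\delta(4m)$. By (6) and (7),
$$\mathbb E A_m\le1/16,\qquad \mathbb E A'_m\le1-2^{-1/4}<0.16.$$
Both are U-statistics of order $m$ with kernels in $[0,1]$. By Hoeffding (1963, Section 5), such a statistic exceeds its mean by more than $s$ with probability at most $\exp(-2\lfloor n/m\rfloor s^2)$.

Let $E_t$ be the event that $\hat\theta_n\le\theta$ and that neither statistic exceeds its mean by more than $1/8$, for any power of two $m\in[4,n/t]$. Put $\rho=\exp(-t/32)$. As $m$ decreases through these values, $\lfloor n/m\rfloor$ is at least $t,2t,4t,\dots$. So, for $\rho\le1/2$,
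$$\Pr(E_t^c)\le2(\rho+\rho^2+\rho^4+\cdots)\le4\rho.$$
For $\rho>1/2$ the bound is trivial.

The fraction of subsamples that meet $B$ is at most $km/n\le1/8$. On $E_t$, the fraction of observed values $\hat\theta(\tilde Z_I)$ strictly below the left side of (9) is thus at most $1/16+1/4$. The fraction strictly above the right side is less than $0.16+1/4$. Both are less than $0.41$, which proves (9). ∎

**Proof of Theorem 3.1.** Work on $E_t$. We have $m^*\in\mathcal M$ and $m^*>n/(2M)$.

Let $m\in\mathcal M$ with $m\le m^*$. Then (9) applies to both $m$ and $m/(16K)$. With $D(K,L)$ it gives
$$U(m)\ge\theta-(L+1)\,\delta\Big(\frac m4\Big)+L\,\delta\Big(\frac m{4K}\Big)-(2L+1)\sigma\ge\theta-(2L+1)\sigma. \tag{10}$$
For $m\in\mathcal M$ with $m>m^*$, monotonicity gives
$$U(m)\ge\mu(m)\ge\mu(m^*)\ge\theta-\delta(m^*/4)-\sigma, \tag{11}$$
and likewise $\mu(n)\ge\mu(m^*)$. In the other direction, (9) gives
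$$\tilde\theta\le U(m^*)\le(L+1)(\theta+\sigma)-L\Big[\theta-\delta\Big(\frac{m^*}{64K}\Big)-\sigma\Big]=\theta+L\,\delta\Big(\frac{m^*}{64K}\Big)+(2L+1)\sigma. \tag{12}$$
Since $L\ge1$ and $\delta$ is nonincreasing, (10)-(12) prove (3).

The inequalities of part 2 follow from (9) and (10) at $m^*$. For $\sigma=0$, the length of the interval is $L[\mu(m^*)-\mu(m^*/(16K))]\le L\delta(m^*/(64K))$.

For $\sigma=0$, (9)-(11) also show that $\tilde\theta\ge\mu(m^*)$. The rounded estimator therefore lies in $[\mu(m^*),\tilde\theta]$ and satisfies (3).

Finally, take uncorrupted data and $t=a$. If $\mathcal M$ is empty, then $\tilde\theta=\hat\theta_n$ by definition. Otherwise $m^*=\max\mathcal M$, and (10) gives $U(m)\ge\theta\ge\hat\theta_n$ for all $m\in\mathcal M$. So $\tilde\theta=\hat\theta_n$ on $E_a$. ∎

**Proof of Theorem 4.1.** By Proposition 2.1 we may assume $D(K_0,1)$. In particular $\delta(m)\to0$. Work on $E_{\lfloor n/b\rfloor}$, whose probability tends to one. On this event, (9) holds for all powers of two $m\in[4,b]$ and all the corruptions considered.

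We first bound $\hat J$. Put $J_0=16K_0^2$. For powers of two $m$ with $4J_0\le m\le b$, two applications of $D(K_0,1)$ give
$$2\mu(m)-\mu(m/J_0)\ge\theta-2\delta\Big(\frac m4\Big)+\delta\Big(\frac m{4K_0^2}\Big)-3\sigma\ge\theta+2\delta\Big(\frac m4\Big)-3\sigma.$$
Since $\delta(m/4)\ge\delta(b)\ge2\sigma$, this is at least $\theta+\sigma\ge\mu(b)$. Hence $\hat J\le J_0$.

Next, let $J\le J_0$ be a power of two for which $D(16J,1)$ fails. Then there is a power of two $m_J$, not depending on $n$, such that
$$\eta_J:=2\delta(16Jm_J)-\delta(m_J)>0.$$
For large $n$, the order $m=4Jm_J$ is at most $b$, and (9) gives
$$2\mu(m)-\mu(m/J)-\mu(b)\le-\eta_J+\delta(b/4)+4\sigma\le-\eta_J+3\delta(b/4).$$
This is negative for large $n$, so (4) fails for $J$. There are finitely many such $J$. Thus, for large $n$, the value $\hat K=16\hat J$ satisfies $D(\hat K,1)$ and $\hat K\le256K_0^2$.

The events $E_t$ do not depend on $K$, and the proof of Theorem 3.1 is deterministic on them. It therefore applies with $K=\hat K$. Its restriction on $M=\max(8k,t_n)$ holds for large $n$, since $M\le\max(n/b_n,t_n)=o(n)$. As $M\le8(k+t_n)$, part 1 follows with $C=2^{18}K_0^2$. The $O_P$ statement follows from Proposition 2.1 by taking $t_n=a_n+t$ with $t$ fixed and large. Part 2 follows from the last assertion of Theorem 3.1, on $E_{a_n}$. ∎

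**Proof of Theorem 4.2.** Choose $v$ with $P(T_v^c)\le(k+1)/(2n)\le1/2$ and $c(v)<\theta(P)-r$. Let $Q=P(\cdot\mid T_v)$, so that $\theta(Q)<\theta(P)-r$.

In a sample from $P$, replacing each point outside $T_v$ by an independent draw from $Q$ produces a sample from $Q$. Let the adversary do so when at most $k$ points are concerned, and do nothing otherwise. By Markov's inequality, the second case has probability at most $1/2$. The law of the resulting sample is therefore within total variation distance $1/2$ of $Q^n$.

For an estimator $\theta^*$, let $A=\{\theta^*>\theta(P)-r/2\}$. The probability of $A$ under $Q^n$ and that of $A^c$ under the corrupted law add up to at least $1/2$. Each event forces an error of at least $r/2$ under the corresponding law. Finally, Proposition 2.2 gives $\delta(4dn/(k+1))\le\omega((k+1)/(2n))$. ∎

**Proof of Theorem 4.3.** 1. Apply Theorem 3.1 with $t=80$. Then $4\exp(-t/32)<1/3$ and $M\le80(k+1)$, so $128KM\le10240K(k+1)\le n$.

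2. Fix $P\in\mathcal P$ and an integer $m\ge1$, and put $u=1/(15dCm)$. Quantities without a subscript refer to $P$. By Proposition 2.2, $\omega(u)\le\omega(1/(3m))<\infty$.

Let $\tau>0$, and choose $v$ with $P(T_v^c)\le u$ and $c(v)\le\theta-\omega(u)+\tau$. Let $Q=P(\cdot\mid T_v)\in\mathcal P$ and $\Delta=\theta-\theta(Q)$. Then $\Delta\ge\omega(u)-\tau$. If $Q(T_{v'}^c)\le u'$, then $P(T_{v'}^c)\le u+u'$. Therefore
$$\omega_Q(u')\le\omega(u+u')-\Delta\quad\text{for all }u'\ge0. \tag{13}$$

In a sample from $Q$, replace each point independently, with probability $P(T_v^c)$, by a draw from $P(\cdot\mid T_v^c)$. This produces a sample from $P$. With probability tending to one, at most $k=\lfloor2un\rfloor-1$ points are replaced. Let the adversary make the replacements in that case only. Note that $n/(C(k+1))\ge1/(2Cu)\ge1$.

Adaptivity at $Q$ now implies that, under $P^n$, with probability at least $2/3-o(1)$,
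$$|\theta^*_n-\theta(Q)|\le L\,\delta_Q\Big(\frac1{2Cu}\Big)\le L\,\omega_Q(4dCu)\le L\Big[\omega\Big(\frac1{3m}\Big)-\Delta\Big].$$
Here we used Proposition 2.2, (13) and $u+4dCu\le1/(3m)$.

Adaptivity at $P$ with no outliers gives $|\theta_n^*-\theta|\le L\delta(n/C)$ with probability at least $2/3$. This bound tends to zero by consistency. For large $n$ the two events intersect, so
$$\Delta\le L\big[\omega(1/(3m))-\Delta\big].$$
Letting $\tau\to0$ gives $\omega(1/(3m))\ge(1+1/L)\omega(u)$.

If $K\ge30d^2C$, then $2d/(Km)\le u$. Both parts of Proposition 2.2 now yield
$$\delta(m)\ge\omega(1/(3m))\ge(1+1/L)\,\omega(u)\ge(1+1/L)\,\delta(Km).$$
This is $D(K,L)$. The last assertion follows from part 1 by taking $K<60d^2C$. ∎

**Proof of Theorem 5.1.** 1. A truncation intersects $\Psi$ with a halfspace and multiplies $f$ by a constant. It therefore stays in $\mathcal C(R,L)$.

Let $z^*$ attain the maximum in (5). Every admissible $w$ satisfies
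$$w\cdot(z^*-z_0)\ge\theta. \tag{14}$$
Put $\lambda=L/(L+1)$. For $\tau>0$, let $v=(w,\theta-\tau)$ and $v'=(w,\theta-\tau/\lambda)$. By convexity and (14), the map $z\mapsto z_\lambda=\lambda z+(1-\lambda)z^*$ sends $\Psi\setminus T_{v'}$ into $\Psi\setminus T_v$. Since $h$ is concave and nonnegative, $f(z_\lambda)\ge R^{-1}\lambda^\beta f(z)$. A change of variables gives
$$P(T_{v'}^c)\le R\lambda^{-(d+\beta)}P(T_v^c)\le R(1+1/L)^LP(T_v^c)\le3R\,P(T_v^c).$$
Hence $\omega(3Ru)\ge(1+1/L)\omega(u)$ for all $u$. As $K\ge18dR$, Proposition 2.2 gives
$$\delta(m)\ge\omega\Big(\frac1{3m}\Big)\ge\Big(1+\frac1L\Big)\omega\Big(\frac1{9Rm}\Big)\ge\Big(1+\frac1L\Big)\delta(Km).$$
The error bound follows from (3), because $\delta(n/(128KM))\le\omega(256dKM/n)$ and $K<36dR$.

2. Here $f\ge c_0$ on $\Psi$. Let $\tau>0$ be small, and suppose that $c(v)<\theta-\tau$. By (14), the open halfspace $T_v^c$ contains $z_\tau=z^*-\tau\mathbf 1$ and every $z\ge z_\tau$. It suffices to bound the volume of $\Psi\cap T_v^c$ from below by a constant multiple of $\tau^d$, $\tau^{(d+1)/2}$ or $\tau$, in the three respective cases.

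In general, $\Psi\cap T_v^c$ contains $z^*+(\tau/\operatorname{diam}\Psi)(\Psi-z^*)$, whose volume is proportional to $\tau^d$.

For the other two cases, the minimax theorem gives an admissible $w^*$ with $w^*\cdot(z-z^*)\le0$ on $\Psi$. A ball of radius $r$ in $\Psi$ passing through $z^*$ must have center $z^*-rw^*/|w^*|$. Since $w^*\cdot\mathbf 1=1$ and $|w^*|\le1$, the squared distance from $z_\tau$ to this center is at most
$$r^2-2r\tau+d\tau^2\le(r-\tau/2)^2\quad\text{for }\tau\le r/d.$$
Every open halfspace containing $z_\tau$ thus contains a cap of the ball of height $\tau/2$. The volume of such a cap has order $\tau^{(d+1)/2}$.

If the boundary is flat near $z^*$, then for a fixed small $r$ and all small $\tau$, the set $\Psi$ contains
$$\{z:\ |z-z_\tau|\le r,\ |w^*\cdot(z-z_\tau)|\le\tau\}.$$
This set is symmetric about $z_\tau$ and has volume of order $\tau$. The halfspace $T_v^c$ contains at least half of it. ∎
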